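# Diverging Moments without Semi-Definite Wavelets: Two Rays Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract:** The orders at which the moments of a random variable start to diverge can be read from the wavelet coefficients of its characteristic function. Gonçalves and Riedi do this on a single line of the time-scale plane, for wavelets whose Fourier transform is real and of constant sign. We remove this hypothesis and determine how many lines are then needed. Consider any nonzero real integrable wavelet whose Fourier transform is bounded by a multiple of $|x|^r$ for each $r$ in an open interval $I$ containing $0$. There are two rays from the origin, depending only on the wavelet, on which the coefficients determine every critical order lying in $I$, for every distribution. They also determine the absolute moments of all orders in $I$ up to constant factors, an atom at zero being disregarded. One ray suffices for any prescribed closed interval of orders in $I$ of length at most $2$. The length $2$ is optimal, even among smooth, even, compactly supported wavelets.

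**Key-words:** diverging moments, heavy tails, characteristic functions, wavelet transform, fractional Laplacian.

## 1 Introduction

Sample moments are always finite, so they do not directly reveal which moments of the underlying law exist. For a real random variable $X$ write $\mathcal M_r=\mathbb E[|X|^r;X\ne0]$. The quantities of interest are the *critical orders*

$$\lambda^+=\sup\{r\ge0:\mathcal M_r<\infty\},\qquad \lambda^-=\inf\{r\le0:\mathcal M_r<\infty\}.$$

We disregard an atom at zero because it only adds a constant to the characteristic function $\phi(u)=\mathbb E e^{iuX}$, and wavelets annihilate constants.

Gonçalves and Riedi [8] proposed to find these orders from the wavelet transform $W(t,s)$ of $\operatorname{Re}\phi$. Their method is simple because it uses only the vertical ray $t=0$. Their main theorem requires a *semi-definite* wavelet, meaning one whose Fourier transform is real and does not change sign. This excludes the Haar and Daubechies wavelets and the odd derivatives of the Gaussian, among others. Without such a hypothesis, the contribution of a heavy tail can cancel.

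We show that a second ray is enough to overcome all such cancellation. The procedure is as follows:

- choose two slopes $\tau_1,\tau_2$ suited to the wavelet, independently of the distribution;
- form $V(s)=|W(\tau_1s,s)|+|W(\tau_2s,s)|$;
- read $\lambda^+$ from the decay of $V$ as $s\to0$, and $\lambda^-$ from its decay as $s\to\infty$.

Our main result, Theorem 12, says that suitable slopes exist for every wavelet in the sense of Definition 2. The procedure is then exact for every distribution, throughout the range of orders allowed by the vanishing moments and the Fourier decay of the wavelet. Within this range it also decides whether the moment of critical order is itself finite.

We also determine when the second ray can be spared. One ray handles any prescribed closed interval of orders of length at most $2$ within that range (Theorem 8). For every longer interval $[a,b]\subset[0,\infty)$ there is a wavelet for which every single ray fails (Theorem 10).

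## 2 Background

This section recalls the earlier results and fixes the tools we need.

### 2.1 Moments and the Characteristic Function

The links between moments, tails and the behavior of $\phi$ at the origin are classical; see Boas [3], Kawata [11] and Wolfe [16]. For a real $\psi\in L^1(\mathbb R)$ set

$$\Psi(x)=\int\psi(u)e^{iux}\,du,\qquad W(t,s)=\frac1s\int\operatorname{Re}\phi(u)\,\psi\Big(\frac{u-t}{s}\Big)\,du\quad(s>0).$$

Our starting point is the following result [8, Theorems 11 and 16, Corollary 17].

**Theorem 1 (Gonçalves and Riedi)** *Let $\psi$ be an admissible semi-definite wavelet with $N$ vanishing moments, and let $\rho^+$ be the decay exponent of $W(0,s)$ as $s\to0$. If $\rho^+<N$, then $\rho^+$ is the Hölder exponent of $\operatorname{Re}\phi$ at $0$, and $\rho^+\le\lambda^+\le\lfloor\rho^+\rfloor+1$. If $N\ge2$ and one of $\rho^+,\lambda^+$ is less than $2$, they are equal.*

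For a semi-definite wavelet, $|W(0,s)|=\mathbb E|\Psi(sX)|$. Integrating against $s^{-r-1}ds$ then gives $\lambda^+=\rho^+$ at all orders below $N$. We regard this equality as known; see also the journal version [9]. Our concern is the case in which this positivity is absent. Estimation of $\lambda^+$ by other means, through the sample maximum, is studied in [4].

### 2.2 Wavelets and Rays

The usual criteria for pointwise regularity do not need semi-definiteness, but they ask for bounds on a two-dimensional region of the time-scale plane [10, 13]. We use finitely many rays and the following class of wavelets.

**Definition 2** *Let $0<M,N\le\infty$ and $I=(-M,N)$. A wavelet of range $I$ is a nonzero real $\psi\in L^1(\mathbb R)$ such that, for every $r\in I$,*

$$|\Psi(x)|\le C_r|x|^r\qquad(x\ne0).\tag{1}$$

An admissible wavelet of regularity $N$ in the sense of [8] has range $(-N,N)$. The Haar wavelet has range $(-1,1)$. A Daubechies wavelet with $N$ vanishing moments has range $(-M,N)$ for some $M>0$. A Meyer wavelet has range $\mathbb R$.

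By Fubini's theorem, the coefficients on the ray $t=\tau s$ are

$$W(\tau s,s)=\mathbb E K_\tau(s|X|),\qquad K_\tau(x)=\operatorname{Re}\big(e^{i\tau x}\Psi(x)\big).\tag{2}$$

The kernel $K_\tau$ is even, bounded and continuous, and $K_\tau(0)=0$. For a finite set $T$ of slopes put

$$V_T(s)=\sum_{\tau\in T}|W(\tau s,s)|,$$

$$\rho_T^+=\sup\{r\ge0:V_T(s)=O(s^r),\ s\to0\},\qquad \rho_T^-=\inf\{r\le0:V_T(s)=O(s^r),\ s\to\infty\}.$$

From (1) and (2) we get $V_T(s)\le C\mathcal M_rs^r$ for $r\in I$. Hence, for any $T$,

$$\rho_T^+\ge\min(\lambda^+,N),\qquad\rho_T^-\le\max(\lambda^-,-M).\tag{3}$$

The difficulty lies in the reverse inequalities.

### 2.3 Fractional Derivatives

For $\gamma\ge0$, let $\mathcal A_\gamma$ consist of the functions $F(\tau)=\int e^{i\tau x}f(x)\,dx$ with $(1+|x|^\gamma)f\in L^1$. On this class define

$$|D|^\gamma F(\tau)=\int e^{i\tau x}|x|^\gamma f(x)\,dx.$$

In particular $|D|^{2k}F=(-1)^kF^{(2k)}$.

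Suppose $2p<\gamma<2p+2$ for an integer $p\ge0$, and put $L_p(y)=\cos y-\sum_{k=0}^p(-1)^ky^{2k}/(2k)!$. The integral $c_\gamma=\int_0^\infty L_p(y)y^{-\gamma-1}dy$ converges absolutely. It is nonzero because $L_p$ has constant sign, and it is negative when $p=0$. As in [8, equation (33)], scaling gives $\int_0^\infty L_p(xy)y^{-\gamma-1}dy=c_\gamma|x|^\gamma$. Fubini's theorem therefore yields

$$c_\gamma|D|^\gamma F(\tau)=\int_0^\infty\Big[\frac{F(\tau+y)+F(\tau-y)}2-\sum_{k=0}^p\frac{F^{(2k)}(\tau)}{(2k)!}y^{2k}\Big]\frac{dy}{y^{\gamma+1}}.\tag{4}$$

We need the antilocality theorem of M. Riesz [14]; see [1] for a recent elementary treatment. We include a proof for the class $\mathcal A_\gamma$.

**Lemma 3** *Let $\gamma>0$ not be an even integer, and let $F\in\mathcal A_\gamma$. If $F$ and $|D|^\gamma F$ vanish on a common open interval, then $F\equiv0$.*

**Proof**

After a translation, the interval contains $(-\delta,\delta)$. By (4),

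$$\int_{|y|\ge\delta}F(y)|y-\tau|^{-\gamma-1}dy=0\qquad(|\tau|<\delta).$$

Since $F$ is bounded, we may differentiate repeatedly at $\tau=0$. This gives $\int_{|y|\ge\delta}F(y)|y|^{-\gamma-1}y^{-n}dy=0$ for all $n\ge0$. The image of $F(y)|y|^{-\gamma-1}dy$ under $y\mapsto1/y$ is thus a finite, compactly supported measure whose moments all vanish. By the Weierstrass approximation theorem it is zero. ◇

## 3 Recovering the Critical Orders

We first reduce the problem to the zeros of a function of two real variables, the order and the slope. We then treat one ray and two rays in turn. Throughout, $\psi$ is a wavelet of range $I=(-M,N)$.

### 3.1 Wavelet Analysis along Rays

**The response to a power law** Define the *response* of the slope $\tau$ at the order $r\in I$ by

$$m_r(\tau)=\int_0^\infty K_\tau(x)\frac{dx}{x^{r+1}}=\frac12\int_{\mathbb R}e^{i\tau x}\frac{\Psi(x)}{|x|^{r+1}}\,dx.\tag{5}$$

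By (1), these integrals converge absolutely and locally uniformly in $r$. So $m_r(\tau)$ is real and jointly continuous. We say that $T$ *covers* a set of orders if, for each $r$ in the set, some $\tau\in T$ has $m_r(\tau)\ne0$.

**Lemma 4**

*(a) For each $r\in I$, the function $m_r$ tends to $0$ at infinity and is not identically zero.*

*(b) If $q<r$ lie in $I$, then $m_r\in\mathcal A_{r-q}$ and $m_q=|D|^{r-q}m_r$.*

*(c) The function $r\mapsto m_r(\tau)$ is real-analytic. It vanishes identically only if $K_\tau\equiv0$, which happens for at most one $\tau$.*

*(d) Let $0<r<q<N$, and let $X$ have the Pareto density $\frac r2|x|^{-r-1}$ on $|x|\ge1$. Then $W(\tau s,s)=r\,m_r(\tau)s^r+O(s^q)$.*

**Proof**

Parts (a) and (b) follow from the second integral in (5), the Riemann–Lebesgue lemma and uniqueness of Fourier transforms.

The first integral in (5) is holomorphic in $r$ on the strip $\operatorname{Re}r\in I$. If it vanishes on $I$, it vanishes on the imaginary axis. There it is the Fourier transform of the integrable function $y\mapsto K_\tau(e^y)$, so $K_\tau\equiv0$. If $K_\tau\equiv K_{\tau'}\equiv0$, then $\Psi(x)=0$ whenever $\sin((\tau-\tau')x)\ne0$, which forces $\tau=\tau'$. This proves (c).

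In (d) we have $W(\tau s,s)=rs^r\int_s^\infty K_\tau(x)x^{-r-1}dx$. By (1), the integral over $(0,s)$ is $O(s^{q-r})$. ◇

**Restoring positivity** By (d), a set of slopes misses the Pareto law of any order in $(0,N)$ that it does not cover. We now show that there is no other obstruction. To do so we combine dilates of the kernels $K_\tau$ into a positive kernel.

Making a function positive by convolution is an established idea, found in Fekete and Pólya [7], Diamond and Essén [6], and Ruzsa and Székely [15]. It is also familiar in Tauberian theory that bounds for a positive measure need information only near the real axis [12, Section III.10]. The next lemma is a version for several kernels and discrete scales.

Given $a<b$, write $\omega(x)=\min(x^a,x^b)$ for $x>0$, and $\omega(0)=0$.

**Lemma 5** *Suppose $T$ covers $[a,b]\subset I$, where $a<b$. There are constants $C$ and $h_0\in(0,1]$, and real functions $w_\tau$ with $|w_\tau(v)|\le C\omega(e^{-v})$, such that for all $0<h\le h_0$ and $x\ge0$,*

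$$\omega(x)\le h\sum_{\tau\in T}\sum_{j\in\mathbb Z}w_\tau(jh)K_\tau(e^{jh}x)\le h\sum_{\tau\in T}\sum_{j\in\mathbb Z}\big|w_\tau(jh)K_\tau(e^{jh}x)\big|\le C\omega(x).\tag{6}$$

**Proof**

For $\varepsilon>0$, let $\theta(v)$ be the point of $[a,b]$ nearest to $\varepsilon v$. Set

$$\Theta(v)=\int_0^v\theta(y)\,dy,\qquad w_\tau(v)=m_{\theta(v)}(\tau)\,e^{-\Theta(v)}.$$

For fixed $\varepsilon$, the difference $\Theta(v)-\max(av,bv)$ is bounded. Thus $e^{-\Theta(v)}$ is comparable to $\omega(e^{-v})$.

The case $x=0$ is trivial, so let $x=e^{-u}$ and $y_j=jh-u$. Then

$$e^{\Theta(u)}\,h\sum_jw_\tau(jh)K_\tau(e^{jh}x)=h\sum_jH_{\tau,u}(y_j),\tag{7}$$

where

$$H_{\tau,u}(y)=m_{\theta(u+y)}(\tau)\,e^{\Theta(u)-\Theta(u+y)}K_\tau(e^y).$$

Choose $\eta>0$ with $[a-\eta,b+\eta]\subset I$. By (1),

$$|H_{\tau,u}(y)|\le C\max(e^{-ay},e^{-by})\,|\Psi(e^y)|\le C'e^{-\eta|y|},\tag{8}$$

with constants independent of $u$ and $\varepsilon$. Once $\varepsilon$ is fixed, this gives the last inequality in (6) for all $h\le1$.

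For the first inequality, observe that

$$|\theta(u+y)-\theta(u)|\le\varepsilon|y|,\qquad|\Theta(u+y)-\Theta(u)-\theta(u)y|\le\varepsilon y^2/2.$$

So on any bounded $y$-interval,

$$H_{\tau,u}(y)-m_{\theta(u)}(\tau)\,e^{-\theta(u)y}K_\tau(e^y)\longrightarrow0\qquad(\varepsilon\to0),$$

uniformly in $u$ and $y$. On such an interval the functions $y\mapsto m_r(\tau)e^{-ry}K_\tau(e^y)$, $r\in[a,b]$, are uniformly bounded and equicontinuous. Their Riemann sums therefore converge as $h\to0$, uniformly in $r$ and in the position of the grid. These functions also satisfy the bound (8), which makes all tails uniformly small. Their integrals over $\mathbb R$ equal $m_r(\tau)^2$.

It follows that (7) equals $m_{\theta(u)}(\tau)^2+o(1)$ as $(\varepsilon,h)\to(0,0)$, uniformly in $u$. Since $T$ covers $[a,b]$, the number

$$\kappa=\min_{a\le r\le b}\sum_{\tau\in T}m_r(\tau)^2$$

is positive. Fix $\varepsilon$ and $h_0$ so that the sum of (7) over $\tau\in T$ is at least $\kappa/2$ for all $u$ and all $h\le h_0$. Multiplying the $w_\tau$ by a common constant gives (6). ◇

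Below, $\asymp$ means that each side is at most a constant times the other, the value $\infty$ being allowed. The constants may depend on $\psi$, $T$ and the orders involved, but never on the law of $X$.

**Proposition 6** *Suppose $T$ covers $[a,b]\subset I$, where $a<b$, and suppose $\mathbb E\,\omega(|X|)<\infty$. The latter holds for every $X$ if $a\le0\le b$. Then for $a<r<b$,*

$$\mathcal M_r\asymp\int_0^\infty V_T(s)\,\frac{ds}{s^{r+1}}.\tag{9}$$

*If moreover $r>0$, then*

$$\sup_{x>0}x^r\,\mathbb P(|X|>x)\asymp\sup_{s>0}s^{-r}V_T(s).\tag{10}$$

**Proof**

If $a\le0\le b$, then $\omega\le1$, which justifies the remark in the statement.

Put $\Omega(s)=\mathbb E\,\omega(s|X|)$. This is finite because $\omega(sx)\le\max(s^a,s^b)\,\omega(x)$. Apply (6) at $x=s|X|$ and take expectations. The last inequality in (6) allows us to exchange sum and expectation. Together with the bound $|K_\tau|\le C\omega$ on $[0,\infty)$, which comes from (1), this gives

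$$C^{-1}V_T(s)\le\Omega(s)\le Ch\sum_{j\in\mathbb Z}\omega(e^{-jh})\,V_T(e^{jh}s)\qquad(0<h\le h_0).\tag{11}$$

For $a<r<b$, the sum $h\sum_je^{rjh}\omega(e^{-jh})$ is bounded uniformly in $h\le1$. By (11), the functions $s^{-r}\Omega(s)$ and $s^{-r}V_T(s)$ therefore have comparable norms in $L^1(ds/s)$ and in $L^\infty$.

Tonelli's theorem gives

$$\int_0^\infty\Omega(s)\frac{ds}{s^{r+1}}=\Big(\frac1{r-a}+\frac1{b-r}\Big)\mathcal M_r,\tag{12}$$

and (9) follows.

Now let $r>0$, and call the left side of (10) $A$. A dyadic decomposition gives

$$\Omega(s)\le C\sum_{k\in\mathbb Z}\omega(2^k)\,\mathbb P(s|X|>2^k)\le CAs^r\sum_{k\in\mathbb Z}\omega(2^k)2^{-kr},$$

and the last series converges. Conversely, $\mathbb P(x<|X|\le2x)\le C\Omega(1/x)$. Summing over $x,2x,4x,\dots$ gives $A\le C\sup_ss^{-r}\Omega(s)$. This proves (10). ◇

**Corollary 7** *If $\lambda^+<N$ and $T$ covers the order $\lambda^+$, then $\rho_T^+=\lambda^+$. If $\lambda^->-M$ and $T$ covers the order $\lambda^-$, then $\rho_T^-=\lambda^-$.*

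**Proof**

By continuity, $T$ covers some $[a,b]\subset I$ with $a<\lambda^+<b$. If $\lambda^+>0$, take $a>0$, so that $\mathbb E\,\omega(|X|)\le\mathcal M_a<\infty$. If $\lambda^+=0$, then $\omega\le1$. In both cases Proposition 6 applies.

For $\lambda^+<r<b$ the integral in (9) diverges. Since $V_T$ is bounded and $r>0$, it diverges at $s=0$, whence $\rho_T^+\le r$. Let $r\downarrow\lambda^+$ and use (3).

For the negative order, take $a<\lambda^-<b$, with $b<0$ if $\lambda^-<0$. Proposition 6 applies for the same reasons. For $a<r<\lambda^-$ the integral in (9) diverges at $s=\infty$, so $\rho_T^-\ge r$. We conclude with (3) again. ◇

### 3.2 The Basic Form: One Ray

For a semi-definite wavelet, the slope $0$ covers all of $I$. For a general wavelet, the maximum principle for $|D|^\gamma$, $0<\gamma\le2$, provides a slope that covers an interval of length $2$.

**Theorem 8** *Let $\psi$ be any wavelet of range $I$, and let $[a,b]\subset I$ with $b-a\le2$. There is a single slope $\tau$ that covers $[a,b]$. Consequently, $\rho_{\{\tau\}}^+=\lambda^+$ for every distribution with $\lambda^+\in[a,b]$, and likewise for $\lambda^-$.*

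*In particular, if $N>2$, there is a slope $\tau$ such that $\rho_{\{\tau\}}^+=\lambda^+$ whenever either number is at most $2$.*

**Proof**

By Lemma 4(a), one of the functions $F=\pm m_b$ has a positive maximum $\mu$. Choose $R>0$ such that $F<\mu/2$ outside $[-R,R]$, and $\varepsilon>0$ such that $9\varepsilon R^2<\mu/2$. Let $\tau$ maximize $F(y)+\varepsilon y^2$ on $[-3R,3R]$. Then $F(\tau)\ge\mu-9\varepsilon R^2>\mu/2$, so $|\tau|\le R$.

For $0<y\le2R$, maximality gives

$$2F(\tau)-F(\tau+y)-F(\tau-y)\ge2\varepsilon y^2.\tag{13}$$

For $y>2R$, both points $\tau\pm y$ lie outside $[-R,R]$, so the left side of (13) is again positive.

Formula (4) with $p=0$ now gives $|D|^\gamma F(\tau)>0$ whenever $0<\gamma<2$ and $\gamma\le b-a$. The same holds for $\gamma=0$. If $b-a=2$, then $F$ is twice continuously differentiable, and (13) gives $|D|^2F(\tau)=-F''(\tau)\ge2\varepsilon$. By Lemma 4(b), $m_r(\tau)\ne0$ for all $r\in[a,b]$.

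Corollary 7 gives the equality of exponents. For the last claim take $[a,b]=[0,2]$, and note that $\rho_{\{\tau\}}^+\le2$ implies $\lambda^+\le2$ by (3). ◇

### 3.3 One Ray Does Not Reach Further

The maximum principle fails beyond order $2$, and so does the conclusion of Theorem 8. The construction rests on a periodic pattern.

**Lemma 9** *For $2<\sigma<4$ there are real numbers $d_1,\dots,d_L$ and $c>0$ such that*

$$\max\Big(\sum_{k=1}^Ld_k\cos ky,\ \sum_{k=1}^Lk^\sigma d_k\cos ky\Big)\ge c\qquad(y\in\mathbb R).$$

**Proof**

Choose $\delta\in(0,1)$ so small that $(\sigma+1)\arctan(\delta^{-1/2})>3\pi/2$, and put $d_k=e^{-k\delta}$. We first consider the infinite series, for $|y|\le\pi$.

If $|y|\le\sqrt\delta$, then $\cos y\ge1-\delta/2>e^{-\delta}$. Hence

$$\sum_{k\ge1}e^{-k\delta}\cos ky=\frac{e^{-\delta}(\cos y-e^{-\delta})}{|1-e^{-\delta+iy}|^2}>0.$$

Suppose instead that $\sqrt\delta\le|y|\le\pi$. Poisson summation for $x\mapsto x_+^\sigma e^{-(\delta+iy)x}$ gives

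$$\sum_{k\ge1}k^\sigma e^{-k\delta}\cos ky=\Gamma(\sigma+1)\sum_{l\in\mathbb Z}\operatorname{Re}\big(\delta+i(y+2\pi l)\big)^{-\sigma-1}.$$

The argument of $\delta+i(y+2\pi l)$ has modulus in $[\arctan(\delta^{-1/2}),\pi/2)$. After multiplication by $\sigma+1$, this modulus lies in $(3\pi/2,5\pi/2)$. Every term on the right is therefore positive.

The maximum of the two series is thus continuous, periodic and positive. Both series converge uniformly, so we may truncate them. ◇

**Theorem 10** *Let $0\le a<b<\infty$ with $b-a>2$, and let $N>b+1$ be an even integer. There is an even wavelet $\psi\in C_c^\infty(\mathbb R)$ of range $(-\infty,N)$, with $N$ vanishing moments, that has the following property. For every $\tau\in\mathbb R$, some symmetric distribution satisfies*

$$a<\lambda^+<b<\rho_{\{\tau\}}^+<N.\tag{14}$$

This wavelet has a real Fourier transform, so it meets every hypothesis of Theorem 1 except the sign condition. Yet the inequality $\rho^+\le\lambda^+$ fails on every ray. The distributions are symmetric, so using $\operatorname{Im}\phi$ as well would not help.

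**Proof**

We take $\psi=\pi^{-1}|D|^Ng$, where $g\in C_c^\infty(\mathbb R)$ is real, even and nonzero. Such a $\psi$ is a multiple of $g^{(N)}$, so it has the stated smoothness, range and vanishing moments. By (5),

$$m_r=|D|^{N-1-r}g.$$

Moreover $K_\tau(x)=\Psi(x)\cos\tau x$ is never identically zero. By Lemma 4(c), for every such $g$ and every $\tau$,

$$\gamma\mapsto|D|^\gamma g(\tau)\quad\text{vanishes identically on no subinterval of }(0,\infty).\tag{15}$$

Put $\alpha=N-1-b>0$ and $\beta=N-1-a$, so that $\beta-\alpha>2$. We construct $g$ such that, for every $\tau$, the function in (15) has a zero in $(\alpha,\beta)$. Fix

$$\alpha<\gamma_0<\gamma_1<\gamma_2<\beta\qquad\text{with}\qquad\sigma=\gamma_2-\gamma_1\in(2,4).$$

*Step 1: a slowly varying part.* Let $g_0\in C_c^\infty(-1,1)$ be real and even. For non-integer $\gamma>0$, formula (4) gives

$$2c_\gamma|D|^\gamma g_0(\pm2)=\int_0^1g_0(y)\big[(2-y)^{-\gamma-1}+(2+y)^{-\gamma-1}\big]dy.$$

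At $y=0$, the second derivative of the bracket divided by its value is $(\gamma+1)(\gamma+2)/4$. The brackets for two different values of $\gamma$ are therefore linearly independent on $(0,1)$. Hence we can choose $g_0$ so that $|D|^\gamma g_0(\pm2)$ has opposite signs at two non-integer values $\gamma\in(\alpha,\gamma_0)$.

For each choice of sign, define

$$U_\pm=\{\tau\in[-2,2]:\ \pm|D|^\gamma g_0(\tau)>0\text{ for some }\gamma\in(\alpha,\gamma_0)\}.$$

Both sets are symmetric and relatively open, and both contain $-2$ and $2$. By (15) their union is $[-2,2]$. Their complements in $[-2,2]$ are thus disjoint symmetric compact subsets of $(-2,2)$. So there are open sets $O_\pm\supset[-2,2]\setminus U_\pm$ and a real even $\chi\in C_c^\infty(-2,2)$ with $\chi=\pm1$ on $O_\pm$.

*Step 2: an oscillating part that supplies the missing sign.* With $d_k$ from Lemma 9 and a large parameter $\Lambda$, put

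$$g(\tau)=g_0(\tau)+\Lambda^{-\gamma_0}\chi(\tau)\sum_{k=1}^Ld_kk^{-\gamma_1}\cos(k\Lambda\tau).$$

Write $\chi(\tau)=\int e^{i\tau x}f(x)\,dx$, where $f$ is a Schwartz function. For fixed $\gamma>0$ and a fixed integer $k\ne0$,

$$\sup_\tau\Big|\Lambda^{-\gamma}|D|^\gamma\big(\chi e^{ik\Lambda\,\cdot}\big)(\tau)-|k|^\gamma\chi(\tau)e^{ik\Lambda\tau}\Big|\le\int|f(x)|\,\Big||k+x/\Lambda|^\gamma-|k|^\gamma\Big|\,dx.$$

The right side tends to $0$ as $\Lambda\to\infty$, by dominated convergence. So, uniformly in $\tau$,

$$|D|^\gamma g(\tau)=|D|^\gamma g_0(\tau)+o(1)\qquad\text{for each fixed }\gamma\in(\alpha,\gamma_0),\tag{16}$$

$$\Lambda^{\gamma_0-\gamma_j}|D|^{\gamma_j}g(\tau)=\chi(\tau)\sum_{k=1}^Ld_kk^{\gamma_j-\gamma_1}\cos(k\Lambda\tau)+o(1)\qquad(j=1,2).\tag{17}$$

*Step 3: both signs occur.* Fix a sign $\pm$. By (17) and Lemma 9, once $\Lambda$ is large, every $\tau\in O_\pm$ satisfies $\pm|D|^{\gamma_j}g(\tau)>0$ for $j=1$ or $j=2$.

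The remaining set $[-2,2]\setminus O_\pm$ is a compact subset of $U_\pm$. So there is a finite set $E\subset(\alpha,\gamma_0)$ such that $\max_{\gamma\in E}(\pm|D|^\gamma g_0)$ is bounded below on it by a positive constant. By (16), the same holds for $g$ when $\Lambda$ is large.

Fix $\Lambda$ large enough for both signs. For every $\tau\in[-2,2]$, the continuous function $\gamma\mapsto|D|^\gamma g(\tau)$ now takes both signs on $(\alpha,\beta)$, and so it has a zero there. In particular $g\ne0$.

For $|\tau|>2$, take an even integer $\gamma\in(\alpha,\beta)$, which exists because $\beta-\alpha>2$. Then $|D|^\gamma g(\tau)=\pm g^{(\gamma)}(\tau)=0$, since $g$ is supported in $(-2,2)$.

*Step 4: the distribution.* Given $\tau$, we have found $r\in(a,b)$ with $m_r(\tau)=0$. By Lemma 4(c) there is $r'\in(b,N)$ with $m_{r'}(\tau)\ne0$. Take the equal mixture of the Pareto laws of orders $r$ and $r'$. Its critical order is $\lambda^+=r$. Lemma 4(d) gives

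$$W(\tau s,s)=\tfrac12r'm_{r'}(\tau)s^{r'}+o(s^{r'})\qquad(s\to0).$$

Hence $\rho^+_{\{\tau\}}=r'$, which proves (14). ◇

### 3.4 Two Rays for Higher and Negative Orders

Theorem 8 alone would call for about one ray per two units of order. In fact two rays cover the entire range, even when it is infinite. The delicate point is that $m_r$ may vanish on whole intervals of slopes, as it does at odd positive orders for compactly supported wavelets. Antilocality restricts the orders for which this can happen on a common interval.

**Lemma 11** *For every wavelet of range $I$ there are slopes $\tau_1,\tau_2$ such that $\{\tau_1,\tau_2\}$ covers $I$.*

**Proof**

Put

$$Z_r=\{\tau:m_r(\tau)=0\},\qquad B(\tau)=\{r\in I:m_r(\tau)=0\}.$$

Each $Z_r$ is closed. By Lemma 4(c), $B(\tau)$ is countable unless it equals $I$.

It suffices to find a slope $\tau_1$ and an open interval $J$ such that

$$B(\tau_1)\ne I,\qquad Z_r\cap J\text{ has empty interior for every }r\in B(\tau_1).\tag{18}$$

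Indeed, Baire's theorem then gives $\tau_2\in J$ outside all these countably many sets $Z_r$. For this slope, $B(\tau_1)\cap B(\tau_2)=\emptyset$.

If no $Z_r$ has an interior point, take $J=\mathbb R$ and any $\tau_1$ with $m_0(\tau_1)\ne0$.

Otherwise some $m_q$ vanishes on an open interval $J$. Let $\mathcal R=(q+2\mathbb Z)\cap I$. For $r\in I\setminus\mathcal R$, the set $Z_r\cap J$ has empty interior. If it did not, Lemmas 3 and 4(b) would give $m_{\max(q,r)}\equiv0$, contrary to Lemma 4(a). Thus (18) holds as soon as

$$m_r(\tau_1)\ne0\qquad\text{for all }r\in\mathcal R.\tag{19}$$

To find such a $\tau_1$, we use the fact that for $r<r'$ in $\mathcal R$, the function $m_r$ is, up to sign, an ordinary derivative of $m_{r'}$.

*Suppose $M<\infty$.* Then $\mathcal R$ has a least element $r_0$. Choose an open interval on which $m_{r_0}$ has no zero. No $m_r$ with $r\in\mathcal R$ can vanish on a subinterval, since its derivative $\pm m_{r_0}$ would vanish there too. Baire's theorem gives (19).

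*Suppose $M=\infty$.* Then all the $m_r$ are smooth, and we adapt the argument of Corominas and Sunyer Balaguer [5]. Let $S$ be the closed set of points that have no neighborhood on which $m_q$ is a polynomial. This set is unchanged if $q$ is replaced by any $r\in\mathcal R$. On an open interval disjoint from $S$, each of these functions is a single polynomial.

The set $S$ is nonempty, by Lemma 4(a). It has no isolated points, because the polynomials on the two sides of such a point would have the same Taylor expansion and so would coincide.

Assume that no point of $S$ satisfies (19). By Baire's theorem in $S$, there are $r\in\mathcal R$ and an open interval $U$ meeting $S$ such that $m_r=0$ on $S\cap U$. Every point of $S\cap U$ is a limit of other such points. By induction, all derivatives of $m_r$ therefore vanish on $S\cap U$.

Each component of $U\setminus S$ has an endpoint in $S\cap U$, and $m_r$ is a polynomial on that component. This polynomial must be zero. Hence $m_r=0$ on $U$, which contradicts $S\cap U\ne\emptyset$. So (19) holds at some point of $S$. ◇

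We can now state the main result.

**Theorem 12** *Let $\psi$ be any wavelet of range $(-M,N)$, where $0<M,N\le\infty$. There is a set $T=\{\tau_1,\tau_2\}$, depending only on $\psi$, such that the following hold for every real random variable $X$.*

*(a) The critical orders are recovered throughout the range of $\psi$:*

$$\min(\rho_T^+,N)=\min(\lambda^+,N),\qquad\max(\rho_T^-,-M)=\max(\lambda^-,-M).$$

*In particular, $\rho_T^+<N$ implies $\lambda^+=\rho_T^+$.*

*(b) For every $r\in(-M,N)$,*

$$\mathcal M_r\asymp\int_0^\infty\big(|W(\tau_1s,s)|+|W(\tau_2s,s)|\big)\frac{ds}{s^{r+1}}.$$

*(c) For every $r\in(0,N)$,*

$$\sup_{x>0}x^r\,\mathbb P(|X|>x)\asymp\sup_{s>0}\frac{|W(\tau_1s,s)|+|W(\tau_2s,s)|}{s^r}.$$

*The constants depend only on $\psi$, $T$ and $r$. Any pair that covers $(-M,N)$ has these properties. There are wavelets for which no single slope satisfies (a).*

**Proof**

Let $T$ be a pair that covers $(-M,N)$, as provided by Lemma 11. If a critical order lies in this range, Corollary 7 gives the corresponding equality in (a). Otherwise that equality follows from (3).

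For (b) and (c), choose $[a,b]\subset(-M,N)$ with both $0$ and $r$ in its interior. Proposition 6 then applies to every $X$.

The last assertion follows from Theorem 10. ◇

Parts (b) and (c) make no exception for integer or critical orders. When $0<\lambda^+<N$, they decide whether $\mathcal M_{\lambda^+}$ is finite and whether the tail is $O(x^{-\lambda^+})$.

## 4 Practical considerations

In practice one has a discrete set of scales and a finite sample. We take these two points in turn, with $T$ a pair that covers $I$.

### 4.1 Choice of the scales

**Corollary 13** *Let $-M<a<0<b<N$. There is $h_0>0$ such that, for every $0<h\le h_0$, every $r\in(a,b)$ and every $X$,*

$$\mathcal M_r\asymp h\sum_{j\in\mathbb Z}e^{-rjh}\,V_T(e^{jh}).$$

**Proof**

Apply (11) at $s=e^{kh}$, multiply by $he^{-rkh}$ and sum over $k$. This shows that the right side is comparable to $h\sum_ke^{-rkh}\Omega(e^{kh})$. Since $h\le1$, the function $s^{-r}\Omega(s)$ varies by at most a bounded factor between consecutive grid points. The last sum is therefore comparable to the integral in (12). ◇

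A fixed number of scales per octave thus determines all critical orders in $(a,b)$.

### 4.2 Estimation from a sample

Given independent copies $X_1,\dots,X_n$ of $X$, set

$$\widehat V_n(s)=\sum_{\tau\in T}\Big|\frac1n\sum_{k=1}^nK_\tau(sX_k)\Big|.$$

For regularly varying tails, a standard argument shows that a log-log regression of the kind proposed in [8] is consistent.

**Proposition 14** *Suppose $G(x)=\mathbb P(|X|>x)$ is regularly varying with index $-\lambda$, where $0<\lambda<N$. Let $s_n\to0$ with $nG(1/s_n)\to\infty$, and fix distinct positive numbers $z_1,\dots,z_\ell$, $\ell\ge2$. Then the least-squares slope of $\log\widehat V_n(z_js_n)$ against $\log z_j$ converges in probability to $\lambda=\lambda^+$.*

**Proof**

As $s\to0$, the measures $\nu_s=\mathbb P(s|X|\in\cdot\,)/G(1/s)$ converge vaguely on $(0,\infty)$ to $\lambda x^{-\lambda-1}dx$. Fix $q\in(\lambda,N)$, so that $|K_\tau(x)|\le C\min(|x|^q,1)$. For $\delta>0$, Karamata's theorem [2, Section 1.6] and regular variation give

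$$\int_{(0,\delta]}x^q\,d\nu_s\to\frac{\lambda}{q-\lambda}\delta^{q-\lambda},\qquad\nu_s\big((1/\delta,\infty)\big)\to\delta^\lambda.$$

Both limits tend to $0$ with $\delta$. Consequently

$$\frac{\mathbb EK_\tau(sX)}{G(1/s)}\to\lambda\,m_\lambda(\tau),\qquad\mathbb EK_\tau(sX)^2=O\big(G(1/s)\big).$$

By Chebyshev's inequality, for each $z>0$,

$$\frac{\widehat V_n(zs_n)}{G(1/s_n)}\to z^\lambda\,\lambda\sum_{\tau\in T}|m_\lambda(\tau)|\qquad\text{in probability}.$$

The sum is positive because $T$ covers $\lambda$. Taking logarithms proves the claim. ◇

## 5 Applications

We illustrate the choice of slopes on three families of wavelets.

**Exponentially decaying spectra.** Suppose that, in addition to (1), $|\Psi(x)|\le Ce^{-c|x|}$ for some $c>0$. This holds for band-limited wavelets and for linear combinations of Gaussian derivatives. Each $m_r$ is then real-analytic in $\tau$, so it has countably many zeros. Take any $\tau_1$ with $K_{\tau_1}\not\equiv0$, which excludes at most one value. By Lemma 4(c), it misses only countably many orders. Hence Theorem 12 holds for all but countably many choices of $\tau_2$.

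**Odd derivatives of the Gaussian.** Let $\Psi(x)=-ix^Ne^{-x^2/2}$ with $N$ odd. Then $K_\tau(x)=x^Ne^{-x^2/2}\sin\tau x$, so the coefficients on the vertical ray vanish for every distribution. A small tilt repairs this. Put $\mu_\nu=\int_0^\infty x^\nu e^{-x^2/2}dx$, so that $\mu_{\nu+2}=(\nu+1)\mu_\nu$. Since $\sin y\ge y-y^3/6$ for $y\ge0$, we get for $\tau>0$

$$m_r(\tau)\ge\tau\mu_{N-r}\Big(1-\frac{\tau^2(N-r+1)}6\Big).$$

Any slope $0<\tau<\sqrt{6/(N+1)}$ therefore covers $[0,N)$.

**Compactly supported wavelets.** Let $\psi$ have compact support in $[0,\infty)$ and $N\ge2$ vanishing moments, as a suitably positioned Daubechies wavelet does. The Cauchy law has $\phi(u)=e^{-|u|}$ and $\lambda^+=1$. Yet for every $\tau\ge0$,

$$W(\tau s,s)=\int\psi(u)e^{-s(u+\tau)}du=O(s^N).$$

By translating $\psi$, the same failure can be produced on any prescribed finite set of rays. The slopes in Theorem 12 must therefore be allowed to depend on the wavelet.

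## Discussion and Conclusions

For wavelets in the sense of Definition 2, and for orders within their range, we have obtained three results.

- Semi-definiteness is unnecessary. Two rays, chosen once for the wavelet, determine the critical orders of every distribution and give two-sided bounds for its moments.
- One ray suffices on a closed interval of orders of length at most $2$. No greater length works for all wavelets.
- A sufficiently fine geometric grid of scales suffices on compact ranges of orders. The resulting regression is consistent for regularly varying tails.

For a general wavelet the two slopes come from a category argument, and the constants are not explicit. We make no claim about rates of convergence of the sample estimator, or about its consistency outside regular variation.
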